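# Local Strong Convexity and Linear Convergence for Every Convex Regularizer under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that least squares with a Gaussian design and an arbitrary convex penalty grows quadratically around its minimizer, unless the fit nearly interpolates. If $\rho^2$ is the ratio of training error to test error, the modulus is essentially $(1-\sqrt{1-\rho})^2$, with an explicit correction in one direction. This constant is sharp. The modulus, the radius of validity and the exponentially small failure probability have no further dependence on the penalty or on the number of variables. Consequently, in the proportional regime, a primal-dual method converges to the exact estimator at a dimension-free linear rate. The proof uses a version of the Gaussian min-max comparison that holds for all events. For the generalized Dantzig selector with any pair of norms, we prove linear convergence of the same method at an inverse polynomial rate. The only randomness used is that of the statistical model.

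## 1 INTRODUCTION

Convex regularization is a standard way to fit a linear model $y=Xw^\circ+\xi$, with $X\in\mathbb R^{n\times p}$, in high dimensions. One common form is penalized regression,
$$\min_w\ L(w):=\frac1{2n}\|y-Xw\|^2+F(w),\tag{1}$$
which includes the Lasso, SLOPE and nuclear norm regression. Another is the generalized Dantzig selector (GDS) (Candès and Tao, 2007; Chatterjee et al., 2014),
$$\min_w\ F(w)\quad\text{s.t.}\quad G^D\big(X^T(y-Xw)\big)\le1,\tag{2}$$
where $G^D$ is the dual of a norm $G$. When $p>n$ and $F$ is a norm, neither problem is strongly convex, and the general guarantees for first-order methods are sublinear.

Lee, Brzyski and Bogdan (2016) solved (2) by a primal-dual method. On Gaussian instances its non-averaged iterates converged much faster than the $O(1/k)$ guarantee. They attributed this to a local substitute for strong convexity, gave an analysis conditional on it, and estimated by simulation how often it holds. Their work raises a general question: does a random design supply the missing curvature, whatever the regularizer?

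There are two obstacles. Curvature is needed at the solution, which depends on the design. It is also needed at all small scales at once, and a general convex function can look different at each scale.

In this paper we give a positive answer. For (1), we find the sharp universal modulus of quadratic growth (Theorem 1), and deduce a dimension-free linear rate (Corollary 1). On the way we bound the entire law of the estimator by that of a problem with no random matrix (Theorem 2). For (2), we prove linear convergence at an inverse polynomial rate (Theorem 3).

We write $\|\cdot\|$ for the Euclidean or operator norm. Unless stated otherwise, $c,C>0$ are absolute constants.

## 2 SADDLE-POINT FORMULATION

### 2.1 Model

The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The noise $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$. The function $F:\mathbb R^p\to(-\infty,\infty]$ is deterministic, proper, convex and lower semicontinuous. With $\langle u,v\rangle_\Sigma=u^T\Sigma v$, define the test error, the training error and their ratio by
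$$R(w)=\sigma^2+\|w-w^\circ\|_\Sigma^2,\qquad R_n(w)=\frac{\|y-Xw\|^2}n,\qquad \rho(w)=\min\Big\{1,\sqrt{R_n(w)/R(w)}\Big\}.$$

### 2.2 Reformulation

Following Lee et al. (2016), we write both estimators as
$$\min_w\max_v\ \langle v,b-Kw\rangle+F(w)-G(v).\tag{3}$$
For (1), take $K=X/\sqrt n$, $b=y/\sqrt n$ and $G=\frac12\|\cdot\|^2$. For (2), take $K=X^TX$, $b=X^Ty$ and the given norm $G$. Saddle points $z^*=(w^*,v^*)$ are the zeros of the monotone operator
$$\mathcal T(w,v)=\big(\partial F(w)-K^Tv,\ \partial G(v)+Kw-b\big).$$

### 2.3 Related Works

Agarwal et al. (2012) and Oymak et al. (2018) proved geometric convergence under random designs, down to the statistical error. Curvature at the estimator itself has been obtained for the Lasso and SLOPE by using their combinatorial structure (Bayati and Montanari, 2012; Miolane and Montanari, 2021; Bu et al., 2021). For general penalties with $p>n$, analyses such as Bellec (2023) assume strong convexity.

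The convex Gaussian min-max theorem (Gordon, 1988; Stojnic, 2013; Thrampoulidis et al., 2015) allows any convex penalty. It compares optimal values, so it does not resolve scales below the fluctuations of those values.

Local linear convergence is known under partial smoothness and nondegeneracy (Liang et al., 2018), and for semidefinite programs under strict complementarity (Jiang, 2026). Such conditions are generic for semi-algebraic problems after a linear perturbation (Drusvyatskiy et al., 2016). These results do not bound the rate in terms of the dimensions. Polynomial bounds are known for smoothed matrix games (Anagnostides and Sandholm, 2024) and for a model of random linear programs (Xiong, 2025). Both settings are polyhedral.

We borrow several tools. Lemma 2 is a Kac–Rice computation (Azaïs and Wschebor, 2009), related in spirit to the kinematic formulas used by Amelunxen et al. (2014). Lemma 3 uses the Maurey–Pisier rotation (Pisier, 1986) and an exponential analogue of the second-order Stein bound of Bellec and Zhang (2021). The proof of Theorem 3 adapts the parametrization of Minty (1962). Its Lemma 5 is a relative of the bi-Lipschitz decomposition of Jones (1988), and uses the heat semigroup as in Stein and Strömberg (1983).

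## 3 ALGORITHM

We study the constant-step method of Chambolle and Pock (2011), which Lee et al. (2016) adopted under the name PDSP. Starting from $z_0=(w_0,v_0)=0$, with $\tau=1/(2\|K\|)$, it iterates
$$w_{k+1}=\operatorname{prox}_{\tau F}(w_k+\tau K^Tv_k),\qquad v_{k+1}=\operatorname{prox}_{\tau G}\big(v_k+\tau b-\tau K(2w_{k+1}-w_k)\big).\tag{4}$$
The following lemma is standard. It rests on the proximal point interpretation of He and Yuan (2012).

**Lemma 1.** *Suppose that a saddle point $z^*$ satisfies*
$$\|z-z^*\|\le\kappa\|e\|\quad\text{whenever } e\in\mathcal T(z),\ \ \|z-z^*\|<2\|z^*\|.\tag{5}$$
*Then $\|z_k-z^*\|\le2\|z^*\|\,\big(1+(3\kappa\|K\|)^{-2}\big)^{-k/2}$ for all $k$.*

*Proof.* The matrix $H=\begin{pmatrix}I/\tau&K^T\\K&I/\tau\end{pmatrix}$ has spectrum in $[\|K\|,3\|K\|]$, and (4) says that $H(z_k-z_{k+1})\in\mathcal T(z_{k+1})$. Monotonicity gives
$$\|z_{k+1}-z^*\|_H^2+\|z_{k+1}-z_k\|_H^2\le\|z_k-z^*\|_H^2 .$$
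Thus $\|z_k-z^*\|\le\sqrt3\|z^*\|$, which settles the case $z^*=0$. Otherwise (5) yields $\|z_{k+1}-z^*\|_H\le\kappa\|H\|\,\|z_{k+1}-z_k\|_H$, and the claim follows. ∎

### 3.1 Local Strong Convexity

By local strong convexity we mean quadratic growth of the whole objective around its minimizer. Our main result is the following.

**Theorem 1.** *For all $n,p,\Sigma,w^\circ,\sigma,F$ and $\varepsilon\in(0,1)$, the following holds with probability at least $1-Cn^3e^{-c\varepsilon^2n}$. If $\hat w$ minimizes (1) and $\rho=\rho(\hat w)>\varepsilon$, then $\hat w$ is the only minimizer, and*
$$L(\hat w+\delta)-L(\hat w)\ \ge\ \frac12\Big(1-\sqrt{1-\rho+\varepsilon}\Big)^2\left(\|\delta\|_\Sigma^2-\frac{\langle\delta,\hat w-w^\circ\rangle_\Sigma^2}{R(\hat w)}\right)\tag{6}$$
*for all $\delta$ with $\|\delta\|_\Sigma<\frac{\varepsilon}{20}\sqrt{R(\hat w)}$.*

The proof is in the appendix. The last factor in (6) equals $\|\delta\|_\Sigma^2$ on a hyperplane. By Cauchy–Schwarz, it is always at least $\|\delta\|_\Sigma^2\,\sigma^2/R(\hat w)$.

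The constant is sharp for every $\rho\in(0,1)$. Take $F=0$, $\Sigma=I$ and $p/n\to\alpha\in(0,1)$. Then $R_n(\hat w)\to\sigma^2(1-\alpha)$ and $R(\hat w)\to\sigma^2/(1-\alpha)$, so $\rho\to1-\alpha$. The two smallest eigenvalues of $X^TX/n$ tend to the Marchenko–Pastur edge $(1-\sqrt\alpha)^2$, and the span of their eigenvectors meets every hyperplane nontrivially. So, apart from one direction, no convex penalty gives less curvature than ordinary least squares with the same $\rho$.

Some restriction on the radius is necessary, since for a norm penalty $L$ grows only linearly along $\ker X$.

The dependence of $\hat w$ on $X$ is handled by a comparison of independent interest. Put $x(w)=(\Sigma^{1/2}(w^\circ-w),\sigma)$ and let $g\sim\mathcal N(0,I_{p+1})$. Gordon's auxiliary problem is
$$\min_w\ \frac1{2n}\Big(\sqrt n\,\|x(w)\|+\langle g,x(w)\rangle\Big)_+^2+F(w).\tag{7}$$

**Theorem 2.** *Let $\hat w$ and $\tilde w$ be the minimizers of (1) and (7) with the least test error. For every Borel function $\psi\ge0$,*
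$$\mathbb E\big[\sqrt{\rho(\hat w)}\,\psi(\hat w)\big]\le3\,\mathbb E\,\psi(\tilde w),$$
*where an integrand is zero if the corresponding problem has no minimizer.*

No continuity of $\psi$ is required. For example, it may be the indicator of one particular support.

### 3.2 A Dimension-Free Rate

**Corollary 1.** *Let $p/n$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|w^\circ\|$ and $1/\sigma$ be at most $\Lambda$, where $\Lambda\ge2$. There are $c_\Lambda,C_\Lambda>0$, depending only on $\Lambda$, such that for every $F$ the following holds with probability at least $1-C_\Lambda e^{-c_\Lambda n}$. If (1) has a minimizer with $R(\hat w)\le\Lambda$ and $R_n(\hat w)\ge1/\Lambda$, then*
$$\|w_k-\hat w\|\le C_\Lambda e^{-c_\Lambda k}\quad\text{for all }k.$$

*Proof.* Outside an event of exponentially small probability, $\|K\|$ and $\|\xi\|/(\sigma\sqrt n)$ are at most $C_\Lambda$. The same then holds for $\|z^*\|$, where $z^*=(\hat w,b-K\hat w)$. Theorem 1 with $\varepsilon=1/(2\Lambda)$, together with convexity, gives
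$$L(w)-L(\hat w)\ge c_\Lambda\|w-\hat w\|^2\quad\text{for }\|w-\hat w\|\le2\|z^*\|.$$
If $e=(e_1,e_2)\in\mathcal T(w,v)$, then $e_1+K^Te_2\in\partial L(w)$, so $\|w-\hat w\|\le C_\Lambda\|e\|$ in this ball. Also $v-v^*=e_2-K(w-\hat w)$. Hence (5) holds with $\kappa\le C_\Lambda$, and Lemma 1 applies. ∎

Under these conditions, the estimator is computed to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ matrix-vector products and proximal steps, whatever the penalty.

## 4 DANTZIG SELECTOR WITH ARBITRARY NORMS

Theorem 1 does not apply to (2), because the design enters (3) there through an indefinite form in $(w,v)$. A different argument still gives linear convergence.

**Theorem 3.** *Let $\Lambda\ge2$ and $\delta\in(0,\frac12)$, and put $N=np\Lambda/\delta$. Let $F$ and $G$ be norms lying between $\Lambda^{-1}\|\cdot\|$ and $\Lambda\|\cdot\|$. Suppose that $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|w^\circ\|$, $\sigma$ and $1/\sigma$ are at most $\Lambda$. With probability at least $1-\delta$, the GDS has a saddle point $z^*$ such that the iterates (4) satisfy*
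$$\|z_k-z^*\|\le N^C\exp(-k/N^C)\quad\text{for all }k.$$

The proof is in the appendix. No sparsity, nondegeneracy or relation between $n$ and $p$ is assumed. The ordered $\ell_1$-norm with largest weight $\lambda_1$ lies between $\lambda_1p^{-1/2}\|\cdot\|$ and $\lambda_1p^{1/2}\|\cdot\|$. Thus the theorem covers the Gaussian instances of the ordered Dantzig selector studied by Lee et al. (2016).

## 5 CONCLUSION

A Gaussian design makes penalized regression locally strongly convex for every convex penalty, with a sharp modulus governed by the ratio of training to test error. It also gives linear pointwise convergence for the GDS with arbitrary norms. The exponent in Theorem 3 is large, and we have not determined its best value. Non-Gaussian designs remain open.

## Appendix

The two parts of the appendix use separate notation.

### Proofs of Theorems 1 and 2

#### Reduction to a Smooth Problem

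Let $d=p+1$ and $A=[X\Sigma^{-1/2},\ \xi/\sigma]$. This is an $n\times d$ standard Gaussian matrix, with $Ax(w)=y-Xw$ and $\|x(w)\|^2=R(w)$. Set $\Phi(x(w))=nF(w)$, and $\Phi=+\infty$ off this hyperplane. Problem (1) becomes the minimization of
$$f(x)=\tfrac12\|Ax\|^2+\Phi(x).$$
For a minimizer $\hat x$, put $\rho=\min\{1,\|A\hat x\|/(\sqrt n\|\hat x\|)\}$, with $\rho=0$ if $\hat x=0$. Let $P$ be the projection onto $\hat x^\perp$, and put $\gamma=\sqrt{1-\rho+\varepsilon}$ and $\eta=\varepsilon/20$. Then (6) reads
$$f(x')-f(\hat x)\ge\frac n2(1-\gamma)^2\|Px'\|^2\quad\text{for }\|x'-\hat x\|<\eta\|\hat x\|.\tag{8}$$

It suffices to prove both theorems, in this form, for all smooth strongly convex $\Phi$ on $\mathbb R^d$. To see this, let $\Phi^\lambda$ be the Moreau envelope with $\lambda=1/j$. Convolve it with a smooth symmetric probability density supported in the ball of radius $\lambda$. This increases it by an amount in $[0,\lambda/2]$. Add $\sqrt\lambda\|x\|^2/2$, and call the resulting objective $f_j$ and its minimizer $x_j$.

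We have $\limsup f_j\le f$ pointwise. Since $\Phi^\lambda\uparrow\Phi$, every limit point of $(x_j)$ minimizes $f$. Suppose that $f$ has minimizers, let $\bar x$ be the one of least norm, and put $\bar g=-A^TA\bar x\in\partial\Phi(\bar x)$. The bound $\Phi^\lambda(x)\ge\Phi(\bar x)+\langle\bar g,x-\bar x\rangle-\lambda\|\bar g\|^2/2$ gives
$$\min f-\tfrac\lambda2\|\bar g\|^2+\tfrac{\sqrt\lambda}2\|x_j\|^2\le f_j(x_j)\le\min f+\tfrac\lambda2+\tfrac{\sqrt\lambda}2\|\bar x\|^2 .$$
Hence $x_j\to\bar x$ and $f_j(x_j)\to\min f$. The same argument applies to (7), whose loss is also convex and $C^1$. So Theorem 2 passes to the limit for continuous compactly supported $\psi$, and then holds for all Borel $\psi\ge0$.

For Theorem 1, Fatou's lemma shows that, with the stated probability, the smooth statement holds for infinitely many $j$. All minimizers of $f$ have the same image under $A$. If one of them has $\rho>\varepsilon$, then so does $\bar x$, and (8) at $\bar x$ follows in the limit. Nearby minimizers are then multiples of $\bar x$ with the same nonzero image, so $\bar x$ is the only minimizer.

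From now on $\Phi$ is smooth and strongly convex.

#### The Density of the Solution

On $\Omega=\{x:\langle\nabla\Phi(x),x\rangle<0\}$, define the following functions of $x$:
$$e=\frac x{\|x\|},\quad\omega=\sqrt{-\langle\nabla\Phi(x),x\rangle},\quad q=-\frac{\nabla\Phi(x)}\omega,\quad a=\langle q,e\rangle=\frac\omega{\|x\|},\quad V=\Phi(x)+\frac{\omega^2}2 .$$
Write $P=I-ee^T$. If $A\hat x\ne0$, then $\hat x\in\Omega$. At that point $\omega=\|A\hat x\|$, $q=A^TA\hat x/\omega$, $V=\min f$ and $\rho=\min\{1,a/\sqrt n\}$. Put $W=A^TA-qq^T$.

For $\ell>0$ and $g\sim\mathcal N(0,I_d)$, let $\tilde x(g,\ell)$ minimize
$$\tfrac12\big(\ell\|x\|+\langle g,x\rangle\big)_+^2+\Phi(x),$$
and let $U(g,\ell)$ be the minimum. For $x\in\Omega$, we have $\tilde x=x$ exactly when $g=q-\ell e$, and then $U=V(x)$.

**Lemma 2.** *On $\Omega$, the vectors $\hat x$ and $\tilde x(g,\ell)$ have densities $\nu$ and $\nu_\ell$ with the following properties.*

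*(a) $\sqrt\rho\,\nu\le3\nu_{\sqrt n}$, and $\nu\le C\sqrt n\,\nu_\ell$ for all $\ell\in J:=[\sqrt n,\sqrt n+1]$.*

*(b) Let $B:e^\perp\to\mathbb R^{n-1}$ be a standard Gaussian matrix. For every Borel set $\mathcal B$,*
$$\mathbb P(W\in\mathcal B\mid\hat x=x)\le n\,\mathbb P(B^TB\in\mathcal B)^{1/2}.$$

*Proof.* Fix $x\in\Omega$. The gradients of the two objectives at $x$ both have the form $\langle q',x\rangle_+q'+\nabla\Phi(x)$, with $q'=A^TAx/\|Ax\|$ and $q'=g+\ell e$ respectively. In both cases $Pq'$ is standard Gaussian on $e^\perp$ and independent of $\langle q',e\rangle$. The latter has law $\chi_n$ in the first case and $\mathcal N(\ell,1)$ in the second. In the first case, rotation invariance also shows that $A^TA-q'q'^T$ is independent of $q'$ and distributed as $B^TB$.

The gradient vanishes exactly when $q'=q$, and there the map $q'\mapsto\langle q',x\rangle q'$ has Jacobian $2\omega^d$. Put $H=\nabla^2\Phi(x)+qq^T$. The two Hessians are $H+W$ and $H+a\ell P$. Each objective has exactly one critical point, so the Kac–Rice formula gives
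$$\nu=\frac{\chi_n(a)\,\varphi_{d-1}(Pq)}{2\omega^d}\,\mathbb E\det(H+B^TB),\qquad \nu_\ell=\frac{\varphi_1(a-\ell)\,\varphi_{d-1}(Pq)}{2\omega^d}\det(H+a\ell P).$$
Here $\chi_n$ and $\varphi_k$ are the chi and standard Gaussian densities. The same formula shows that, given $\hat x=x$, the law of $W$ is that of $B^TB$ weighted by $\det(H+B^TB)$. In this setting Kac–Rice is the coarea formula on the manifold of pairs (critical point, data). It holds for all nonnegative Borel weights, because at its zeros the gradient is a submersion in $A$, respectively $g$.

Let $m_i>0$ be the eigenvalues of the Schur complement of $\langle e,He\rangle$ in $H$. Work in its eigenbasis, and put $\beta=a\ell$ and $c_S=\langle e,He\rangle\prod_{i\notin S}m_i$. Expansion in principal minors gives
$$\det(H+B^TB)=\sum_Sc_S\det(B_S^TB_S),\qquad\det(H+\beta P)=\sum_Sc_S\beta^{|S|}.$$
The minor vanishes for $|S|\ge n$. For $|S|=k<n$ it is distributed as a product of independent $\chi^2_j$ variables, $n-k\le j\le n-1$. Its mean is $(n-1)!/(n-1-k)!$. The ratio of its second moment to its squared mean is at most $\prod_{j<n}(1+2/j)\le n^2$. By Minkowski's inequality, the $L^2$ norm of $\det(H+B^TB)$ is at most $n$ times its mean. Cauchy–Schwarz now proves (b).

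For (a), let $\Pi(\beta)=\max_je^{-\beta}\beta^j/j!$. Comparing the two sums term by term,
$$\frac\nu{\nu_\ell}\le\frac{\chi_n(a)}{\varphi_1(a-\ell)}\,\frac{(n-1)!\,e^\beta}{\beta^{n-1}}\,\Pi(\beta)=2^{(n+1)/2}\,\Gamma\Big(\frac{n+1}2\Big)\,\ell^{1-n}e^{\ell^2/2}\,\Pi(\beta),$$
where we used the duplication formula. Note that $a$ has cancelled everywhere except in $\Pi$.

Since $\Gamma(t+\frac12)\le\sqrt{2\pi}(t/e)^t$, the factor in front of $\Pi$ is at most $2\sqrt{\pi n}$ at $\ell=\sqrt n$. Its logarithmic derivative is at most $2$ on $J$. Finally $\Pi\le1$, and Fourier inversion gives
$$\Pi(\beta)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\beta(1-\cos t)}\,dt\le\sqrt{\pi/(8\beta)}.$$
Both claims in (a) follow. ∎

The first claim in (a) proves Theorem 2.

#### Control of All Scales

Let $Q\subset\mathbb R^d$ be nonempty, closed and convex, and put $\Psi=\frac12\operatorname{dist}(\cdot,Q)^2$. For independent standard Gaussian vectors $g,z$, define
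$$Y^*(g,z)=\sup_{0<t\le1}\frac2{t^2}\Big[\Psi(g\cos t+z\sin t)-\Psi(g)-t\langle\nabla\Psi(g),z\rangle\Big]_+,\qquad T_Q(g)=\mathbb E_zY^*(g,z).$$
The supremum is inside the expectation, so no union bound over scales will be needed.

**Lemma 3.** *If $2Q\subset Q$ and $\varepsilon\in(0,1)$, then*
$$\mathbb P\big(\operatorname{dist}(g,Q)\le2\sqrt n,\ T_Q(g)>\varepsilon n/10\big)\le Ce^{-c\varepsilon^2n}.$$

*Proof.* Write $D=\operatorname{dist}(g,Q)$. If $\mathbb ED>3\sqrt n$, the claim follows from Gaussian concentration. So assume $\mathbb ED\le3\sqrt n$.

Let $\bar q$ be the projection of $g$ onto $Q$. Then $\nabla\Psi(g)=g-\bar q$, and $M=\nabla^2\Psi(g)$ exists almost everywhere, with $0\preceq M\preceq I$. Since $2\bar q\in Q$,
$$S:=\langle g,\nabla\Psi(g)\rangle=D^2+\langle\bar q,g-\bar q\rangle\le D^2 .$$
Put $Y(g,z)=\langle z,Mz\rangle-S$. Take $0<\lambda\le1/8$ and $\theta=2\lambda/(1-2\lambda)\le8\lambda/3$. The bi-Lipschitz change of variables $g\mapsto g+\theta\nabla\Psi(g)$ gives
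$$\mathbb E\big[\det(I+\theta M)\,e^{-\theta S-\theta^2D^2/2}\big]=1 .$$
Also $\mathbb E_ze^{\lambda\langle z,Mz\rangle}=\det(I-2\lambda M)^{-1/2}\le\det(I+\theta M)^{1/2}$. By Cauchy–Schwarz and $0\le\theta-2\lambda\le\theta^2$,
$$\mathbb Ee^{\lambda Y}\le\big(\mathbb Ee^{(\theta-2\lambda)S+\theta^2D^2/2}\big)^{1/2}\le\big(\mathbb Ee^{3\theta^2D^2/2}\big)^{1/2}\le2e^{96\lambda^2n}.$$
The last step uses $D^2\le18n+2(D-\mathbb ED)^2$ and the fact that $D-\mathbb ED$ is 1-subgaussian.

The process $(g_t,z_t)=(g\cos t+z\sin t,\ z\cos t-g\sin t)$ is stationary. The function $t\mapsto\Psi(g_t)$ has a Lipschitz derivative. By Fubini's theorem, almost surely its second derivative equals $Y_t=Y(g_t,z_t)$ for almost every $t$. Let
$$Z=\sup_{0<t\le1}\frac1t\int_0^te^{\lambda Y_s/2}\,ds .$$
Average over starting times in $[0,1]$ and apply the Hardy–Littlewood maximal inequality in $L^2[0,2]$. By stationarity, this gives $\mathbb EZ^2\le C\,\mathbb Ee^{\lambda Y}$.

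Jensen's inequality gives $\int_0^tY_s\,ds\le(2t/\lambda)\log Z$. Integrating once more, we get $e^{\lambda Y^*}\le1+Z^2$. By Jensen's inequality again, $\mathbb Ee^{\lambda T_Q}\le Ce^{96\lambda^2n}$. Markov's inequality with $\lambda=\varepsilon/2000$ finishes the proof. ∎

#### Regular Points

For $u\in\mathbb R$, define the closed convex set
$$Q_u=\Big\{q':\ \langle q',x'\rangle\ge\sqrt{2(u-\Phi(x'))}\ \text{ for all }x'\text{ with }\Phi(x')<u\Big\}.$$
It satisfies $2Q_u\subset Q_u$.

A point $x\in\Omega$ minimizes $\frac12\langle q,\cdot\rangle_+^2+\Phi$ with value $V(x)$, so $q\in Q_{V(x)}$. The constraint indexed by $x'=x$ is tight at $q$. Therefore
$$q\text{ is the projection of }q-\ell e\text{ onto }Q_{V(x)},\quad\text{for every }\ell>0.\tag{9}$$
Call $x$ *regular* if $T_{Q_{V(x)}}(q-\ell e)\le\varepsilon n/10$ for a set of $\ell\in J$ of positive measure.

Put $E(x')=\frac12\langle q,x'\rangle^2+\Phi(x')-V(x)$. Convexity of $\Phi$ gives
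$$E(x')\ge\tfrac12\langle q,x'-x\rangle^2 .\tag{10}$$
When $\hat x=x$, we have $f(x')-f(x)=E(x')+\frac12\langle x',Wx'\rangle$.

**Lemma 4.** *Let $x$ be regular, with $\rho=\min\{1,a/\sqrt n\}>\varepsilon$, and let $\varepsilon\sqrt n\ge40$. With probability at least $1-e^{-\varepsilon^2n/50}$ over the Gaussian matrix $B$,*
$$2E(x')+\|BPx'\|^2\ge n(1-\gamma)^2\|Px'\|^2\quad\text{for all }x'\text{ with }\|x'-x\|<\eta\|x\|.$$

*Proof.* We may assume $Px'\ne0$. Write $e'=x'/\|x'\|=e\cos\vartheta+h\sin\vartheta$, where $h\perp e$ is a unit vector, $\vartheta$ is acute and $0<\sin\vartheta\le\eta$. Define $s\ge0$ by $2E(x')=sn\|Px'\|^2$. We must show that
$$s+\|Bh\|^2/n\ge(1-\gamma)^2,$$
so we consider only those $x'$ with $s\le1$.

By (10), $\alpha:=\langle q,e'\rangle\ge a/(1+\eta)-\eta\sqrt n\ge(\rho-2\eta)\sqrt n$. Hence
$$2(V(x)-\Phi(x'))=\|x'\|^2(\alpha^2-sn\sin^2\vartheta)>0,$$
and $x'$ indexes one of the half-spaces defining $Q=Q_{V(x)}$. Also $\alpha+\sqrt{\alpha^2-sn\sin^2\vartheta}\ge(2\rho-5\eta)\sqrt n\ge\rho\sqrt n$. So every $g'\in\mathbb R^d$ satisfies
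$$\operatorname{dist}(g',Q)\ge\sqrt{\alpha^2-sn\sin^2\vartheta}-\langle g',e'\rangle\ge\alpha-\frac{s\sqrt n\sin^2\vartheta}\rho-\langle g',e'\rangle .\tag{11}$$

Fix $\ell\in J$ witnessing regularity. Put $g=q-\ell e$ and $Y^*=Y^*(g,-z)$. Since $\sqrt\varepsilon\le\gamma<1$, there is $t\in[\vartheta,1]$ with $\sin t=\sin\vartheta/\gamma\le1/20$. By (9), $\Psi(g)=\ell^2/2$ and $\nabla\Psi(g)=-\ell e$. The inequality $\operatorname{dist}\le\ell/2+\Psi/\ell$ therefore gives
$$\operatorname{dist}(g\cos t-z\sin t,Q)\le\ell+t\langle e,z\rangle+\frac{t^2Y^*}{2\ell}.$$
Comparing this with (11), we obtain
$$\sin t\sin\vartheta\,\langle h,z\rangle\le\ell(1-\cos t\cos\vartheta)-\alpha(1-\cos t)+\frac{s\sqrt n\sin^2\vartheta}\rho+(t-\sin t\cos\vartheta)\langle e,z\rangle+\frac{t^2Y^*}{2\ell}.$$

Divide by $\sin t\sin\vartheta=\gamma\sin^2t$, and use the elementary bounds
$$1-\cos t\cos\vartheta\le(1-\cos t)+(1-\cos\vartheta),\qquad t^2\le2\sin^2t,\qquad 0\le t-\sin t\cos\vartheta\le\tfrac23t^3\le\gamma\sin^2t .$$
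The last one holds because $\sin t/\gamma\le\eta/\varepsilon=1/20$. This yields
$$\langle h,z\rangle-\frac{\sqrt n\,\gamma s}\rho\le\frac{(\ell-\alpha)/\gamma+\ell\gamma}{1+\cos t}+|\langle e,z\rangle|+\frac{Y^*}{\gamma\sqrt n}.$$
The numerator of the first fraction on the right is at most $\sqrt n(2\gamma-0.9\varepsilon/\gamma)+2/\gamma$, and $1/(1+\cos t)\le(1+\eta^2/\gamma^2)/2$. So that fraction is at most $\sqrt n(\gamma-0.4\varepsilon/\gamma)+2/\gamma$.

The resulting bound does not depend on $x'$. Since $\mathbb E_zY^*\le\varepsilon n/10$,
$$\mathbb E_z\sup_{x'}\Big[\langle h,z\rangle-\frac{\sqrt n\,\gamma s}\rho\Big]\le\gamma\sqrt n-\frac{0.3\,\varepsilon\sqrt n-3}\gamma\le\gamma\sqrt n-0.3\,\varepsilon\sqrt n+3 .$$

Gordon's inequality (Gordon, 1988) states that, for unit vectors $h_i$ and bounded numbers $\psi_i$,
$$\mathbb E\inf_i\big(\|Bh_i\|+\psi_i\big)\ge\mathbb E\chi_{n-1}-\mathbb E\sup_i\big(\langle h_i,z\rangle-\psi_i\big).$$
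Here $\mathbb E\chi_{n-1}\ge\sqrt n-1$, and the infimum is 1-Lipschitz in $B$. Apply Gaussian concentration with deviation $0.2\,\varepsilon\sqrt n$. With the stated probability,
$$\|Bh\|/\sqrt n+\gamma s/\rho\ge m:=1-\gamma\quad\text{for all }x'.$$
Finally $2m\gamma\le1-\gamma^2\le\rho$, so
$$s+\frac{\|Bh\|^2}n\ge s+\frac{2m\|Bh\|}{\sqrt n}-m^2\ge m^2+s\Big(1-\frac{2m\gamma}\rho\Big)\ge m^2.\qquad∎$$

#### Completion of the Proof of Theorem 1

We may assume $\varepsilon\sqrt n\ge40$, since otherwise the probability bound is trivial.

We first localize the optimal value. Let $x_*$ minimize $\Phi+\frac n2\|\cdot\|^2$, and put $r_*=\|x_*\|$. Monotonicity of $\nabla\Phi$ between $\hat x$ and $x_*$ gives
$$\|A\hat x\|^2+nr_*^2\le\|A\hat x\|\,\|Ax_*\|+nr_*\|\hat x\|.$$
With probability at least $1-e^{-n/8}$, we have $\|Ax_*\|^2\le2nr_*^2$. Suppose that this holds and that $\rho>\varepsilon$, so that $\|\hat x\|\le\|A\hat x\|/(\varepsilon\sqrt n)$. The display then implies
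$$r_*>0,\qquad \|A\hat x\|\le3\sqrt n\,r_*/\varepsilon,\qquad r_*/2\le\|\hat x\|\le3r_*/\varepsilon^2.$$
Moreover,
$$\Phi(x_*)+nr_*^2-nr_*\|\hat x\|\le\Phi(\hat x)\le V(\hat x)\le f(x_*)\le\Phi(x_*)+nr_*^2 .$$
Thus $\hat x$ lies in
$$\Omega_0=\{x\in\Omega:\ V(x)\in I,\ \omega\|x\|\ge\mu\},$$
where $I$ is a deterministic interval of length $3nr_*^2/\varepsilon^2$ and $\mu=\varepsilon\sqrt n\,r_*^2/4$.

Next we bound the probability of an irregular solution. By Lemma 2(a) and Fubini's theorem,
$$\mathbb P(\hat x\in\Omega_0,\ \hat x\text{ irregular})\le C\sqrt n\ \mathbb E\int_J\mathbf 1\big\{\tilde x(g,\ell)\in\Omega_0,\ T_{Q_{U(g,\ell)}}(g)>\varepsilon n/10\big\}\,d\ell .$$
By the envelope theorem, $U$ is nondecreasing and $C^1$ in $\ell$. When $\tilde x\in\Omega_0$, its derivative is $\omega\|\tilde x\|\ge\mu$, and (9) gives $\operatorname{dist}(g,Q_U)=\ell\le2\sqrt n$. Substitute $u=U(g,\ell)$ and apply Lemma 3. The right side is at most
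$$\frac{C\sqrt n}\mu\int_I\mathbb P\big(\operatorname{dist}(g,Q_u)\le2\sqrt n,\ T_{Q_u}(g)>\varepsilon n/10\big)\,du\le\frac{Cn}{\varepsilon^3}e^{-c\varepsilon^2n}\le Cn^3e^{-c\varepsilon^2n}.$$

Given a regular $\hat x$ with $\rho>\varepsilon$, Lemmas 2(b) and 4 show that (8) fails with conditional probability at most $ne^{-\varepsilon^2n/100}$. Adding the three failure probabilities proves the theorem. ∎

### Proof of Theorem 3

Saddle points of the GDS need not depend monotonically on the data. We show that certain quadratic functions of them are almost monotone after an anisotropic rescaling. The following lemma then gives stability at most data, and we convert this stability into (5).

**Lemma 5.** *Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$. Let $\Gamma\subset\mathbb B\times\mathbb R^D$ be compact and project onto $\mathbb B$. Suppose that $\|\zeta-x\|\le\varrho$ and $\|\zeta-\zeta'\|\ge\|x-x'\|$ for all $(x,\zeta),(x',\zeta')\in\Gamma$. Then every $x\in\mathbb B$ outside a set of relative volume at most $CD^{3/2}\varrho$ has a pair $(x,\zeta)\in\Gamma$ with*
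$$\|\zeta'-\zeta\|\le2\|x'-x\|\quad\text{for all }(x',\zeta')\in\Gamma.$$

*Proof.* We may assume $D^{3/2}\varrho\le1/100$. Choose a Borel selection $\zeta(x)$, and let $\mu$ be the image of Lebesgue measure on $\mathbb B$. The selection has a 1-Lipschitz inverse, so $\mu$ has density at most one. Let $\mathbb B'=(1+100\sqrt D\varrho)\mathbb B$, and let $f$ be $\mathbf 1_{\mathbb B'}$ minus this density. Then $0\le f\le1$ and $\int f\le200D^{3/2}\varrho\,|\mathbb B|$.

Suppose that $\zeta=\zeta(x)$ and $l:=\|\zeta'-\zeta\|>2\|x'-x\|$. Then $l\le4\varrho$. For $t\in[l^2,2l^2]$, let $\phi_t$ be the $\mathcal N(0,tI)$ density, and put $k_{a,b}=\max\{\phi_t(\cdot-a),\phi_t(\cdot-b)\}$. Its integral is $2\mathsf N(\|a-b\|/(2\sqrt t))$, where $\mathsf N$ is the standard normal distribution function.

The expansion hypothesis gives $\int k_{\zeta,\zeta'}\,d\mu\le\int k_{x,x'}$. By Markov's inequality, $k_{\zeta,\zeta'}$ has mass less than $0.01$ outside $\mathbb B'$. Hence
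$$\int k_{\zeta,\zeta'}f\ge2\mathsf N\Big(\frac l{2\sqrt t}\Big)-2\mathsf N\Big(\frac l{4\sqrt t}\Big)-0.01>0.1 .$$
Since $\int\phi_t(\cdot-\zeta')^2/\phi_t(\cdot-\zeta)=e^{l^2/t}\le e$, Cauchy–Schwarz bounds the left side by $(1+\sqrt e)\,(\phi_t*f(\zeta))^{1/2}$. Therefore
$$f^*(\zeta):=\sup_{T>0}\frac1T\int_0^T\phi_t*f(\zeta)\,dt>\frac1{2000}.$$
The maximal ergodic theorem (Dunford and Schwartz, 1958, VIII.7) gives $|\{f^*>\lambda\}|\le C\lambda^{-1}\int f$, with an absolute constant. So the exceptional $x$ have volume at most $\mu\{f^*>1/2000\}\le C\int f$. ∎

Call a quantity *moderate* if it is at most $N^C$. From here on, matrices carry the Frobenius norm.

**Step 1: a priori bounds.** For $\theta=(y,M,X)$ with $M\succ0$ symmetric, consider (3) with $K=X^TMX$ and $b=X^Ty$. This is the GDS for the data $(M^{1/2}X,M^{-1/2}y)$. To a saddle point $z=(w,v)$, attach
$$t=Xw,\quad u=Xv,\quad a=Mu,\quad r=y-Mt,\quad g=X^Ta\in\partial F(w),\quad h=X^Tr\in\partial G(v).$$

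With probability at least $1-\delta/4$, the observed data $(X_0,y_0)$ have moderate norm, and the $\min(n,p)$-th singular value of $X_0$ has moderate reciprocal. For the latter, recall that the least singular value of a $k\times k$ standard Gaussian matrix is below $s$ with probability at most $k^{3/2}s$. Fix such data.

There is a moderate $B\ge2$ such that, for all $\theta$ within $1/B$ of $(y_0,I,X_0)$:

- saddle points exist;
- $X,M,z,t,u,a,r$ have norm at most $B$;
- if $w\ne0$, then $\|u\|,\|a\|,\|r\|\ge1/B$.

Indeed, $K^+b$ has moderate norm and is strictly feasible, and $F$ is coercive. This gives existence. The upper bounds follow from
$$F(w)+G(v)=\langle g,w\rangle+\langle h,v\rangle=\langle g,K^+b\rangle\le\Lambda\|K^+b\|.$$
If $w\ne0$, then $\|g\|\ge1/\Lambda$. Hence $v\ne0$ and $\|h\|\ge1/\Lambda$, which gives the lower bounds.

**Step 2: approximate monotonicity.** Put $S=\frac12(tu^T+ut^T)$ and $Z=aw^T+rv^T$. For two pairs $(\theta,z)$ as above, let $\Delta$ denote differences and let bars denote midpoints. The rule $\Delta(PQ)=\Delta P\,\bar Q+\bar P\,\Delta Q$ gives
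$$\begin{aligned}\langle\Delta w,\Delta g\rangle+\langle\Delta v,\Delta h\rangle={}&\langle\Delta y,\Delta u\rangle+\langle\Delta M,\Delta S\rangle+\langle\Delta X,\Delta Z\rangle\\&-2\langle\Delta u,\Delta M\,\bar t\rangle-2\langle\Delta a,\Delta X\,\bar w\rangle-2\langle\Delta r,\Delta X\,\bar v\rangle .\end{aligned}\tag{12}$$
Both terms on the left are nonnegative. We also have
$$\|\Delta t\|\le2B\big(\|\Delta S\|+B\|\Delta u\|\big).$$
This is trivial if both primal points vanish. Otherwise one pair has $\|u\|\ge1/B$, and we use $\|\frac12(du^T+ud^T)\|\ge\|d\|\|u\|/\sqrt2$ with $d=\Delta t$. Consequently $\|\Delta t\|+\|\Delta a\|+\|\Delta r\|$ is at most a moderate multiple of $\|\Delta u\|+\|\Delta S\|+\|\Delta\theta\|$.

Let $\mathbb B$ be the unit ball in the space of triples $\theta$, and let $D$ be its dimension. For $x=(x_1,x_2,x_3)\in\mathbb B$, $0<s\le1/B$ and $0<\eta\le1$, put
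$$\theta(x)=(y_0+sx_1,\ I+s\eta x_2,\ X_0+s\eta^2x_3),\qquad m=(u,\ \eta S,\ \eta^2Z).$$
The first three terms on the right of (12) sum to $s\langle\Delta x,\Delta m\rangle$. Each remaining term carries a spare factor $\eta$. So, for a moderate $B_1$ independent of $s$ and $\eta$,
$$\langle\Delta x,\Delta m\rangle\ge-B_1\eta\,\|\Delta x\|\big(\|\Delta m\|+\|\Delta x\|\big).$$
If $3B_1\eta\le\frac12$, then $\zeta=(1-3B_1\eta)^{-1/2}(x+\eta m)$ satisfies
$$\|\Delta\zeta\|^2\ge\|\Delta x\|^2+\eta^2\|\Delta m\|^2,\qquad\|\zeta-x\|\le N^C\eta .$$

**Step 3: stability.** The observed data form a centered Gaussian vector whose covariance and inverse covariance are moderate. For fixed $x$, the data corresponding to $\theta(x)$ are its image under an affine map within $N^Cs$ of the identity. By Pinsker's inequality, we can choose $1/s$ moderate so that the two laws are within $\delta/4$ in total variation, for all $x$ and $\eta$.

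Now take $x$ uniform on $\mathbb B$. Choose $1/\eta$ moderate and so large that Lemma 5 excludes probability at most $\delta/8$. Exclude also the $x$ within $\delta/(8D)$ of the boundary, which costs at most $\delta/8$.

There is then a moderate $\kappa_1\ge1$ with the following property. For every remaining $x$, the triple $\theta=\theta(x)$ has a saddle point $z$ such that
$$\|\Delta t\|+\|\Delta u\|+\|\Delta a\|+\|\Delta r\|\le\kappa_1\|\Delta\theta\|,\qquad\langle\Delta w,\Delta g\rangle+\langle\Delta v,\Delta h\rangle\le\kappa_1\|\Delta\theta\|^2 .\tag{13}$$
Here $\Delta$ compares $(\theta,z)$ with any saddle point $z''$ of any $\theta''$ within $1/\kappa_1$ of $\theta$. The second bound uses (12).

**Step 4: the error bound.** If $w=0$, then $b\in\partial G(v)\subset\partial G(0)$. So the origin is a saddle point, and (5) holds there vacuously. Assume $w\ne0$.

Let $g'\in\partial F(w')$, where $d=w'-w$ has norm at most $2B$. Obtain $\theta''$ by replacing $X$ with $X+\lambda ad^T/\|a\|^2$, where $\lambda=1/(4\kappa_1B^3)$. Then $\|\Delta\theta\|\le\lambda B\|d\|$, and (13) gives $\langle a,a''\rangle\ge\|a\|^2/2$. Moreover,
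$$\Delta g=X^T\Delta a+\lambda d\,\langle a,a''\rangle/\|a\|^2.$$
Cyclic monotonicity of $\partial F$ gives $\langle d,\Delta g\rangle\le\langle\Delta w,\Delta g\rangle+\langle d,g'-g\rangle$. Together with (13), this yields
$$\tfrac\lambda2\|d\|^2-\kappa_1\lambda B\|d\|\,\|Xd\|\le\tfrac\lambda4\|d\|^2+\|d\|\,\|g'-g\| .$$
So $\|d\|$ is at most a moderate multiple of $\|Xd\|+\|g'-g\|$. The same argument applies to $G$, with $r$ in place of $a$.

Now let $e\in\mathcal T(z')$ for the problem $\theta$, with $\|z'-z\|\le2B$. Put $\alpha=X(w'-w)$, $\beta=X(v'-v)$ and $l=\|(\alpha,\beta)\|\le2B^2$. The corresponding subgradients satisfy $g'-g=e_1+X^TM\beta$ and $h'-h=e_2-X^TM\alpha$. Hence, for a moderate $\kappa_2$,
$$\|z'-z\|\le\kappa_2(l+\|e\|).\tag{14}$$

It remains to bound $l$. Choose a symmetric matrix $E$ with $Eu=\alpha$ and $\|E\|\le3Bl$. Take
$$\theta''=\big(y+\lambda(\beta+Et),\ M+\lambda E,\ X\big),\qquad\lambda=1/(100\kappa_1B^5),$$
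so that $\|\Delta\theta\|\le7B^2\lambda l\le1/\kappa_1$. A saddle point $z''$ of $\theta''$ satisfies, for the problem $\theta$,
$$e'':=\lambda\big(X^T(\alpha+E\Delta u),\ X^T(\beta-E\Delta t)\big)\in\mathcal T(z'').$$
By (13), and by (14) applied to $z''$, the distance $\|z''-z\|$ is at most a moderate multiple of $l\le B\|z'-z\|$. Thus $\|z'-z''\|\le\kappa_3\|z'-z\|$ with $\kappa_3$ moderate. Monotonicity of $\mathcal T$, symmetry of $E$ and (13) give
$$\kappa_3\|e\|\,\|z'-z\|\ge\langle z'-z'',e''\rangle\ge\lambda l\Big(l-(1+\|E\|)\big(\|\Delta t\|+\|\Delta u\|\big)\Big)\ge\frac{\lambda l^2}2 .$$
Substituting this into (14) shows that $\|z'-z\|\le\kappa\|e\|$ with $\kappa$ moderate. This proves (5).

**Step 5: conclusion.** Consider the set of data for which some saddle point of norm at most $B$ satisfies (5) with this $\kappa$. The set is closed, and membership depends only on $(K,b)$. By Steps 1–4, it contains the data corresponding to $\theta(x)$ with probability at least $1-\delta/2$. By the total variation bound, it contains the observed data with probability at least $1-3\delta/4$. Outside a further event of probability $\delta/4$, $\|K\|$ is moderate. Lemma 1 completes the proof. ∎
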